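# TASK PLACEMENT AND THE WORST-CASE ROUND COMPLEXITY OF FEDERATED AGENT REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In federated agent learning, a task can be rolled out only by a client that holds it. We study how many communication rounds any protocol needs, in the worst case, to match a centralized learner. The environment is one of $2^d$ known candidates, the centralized learner uses $n\ge d$ rollouts, and each selected client may use $B$ rollouts per round. We fix the placement of tasks and the number of clients per round, and let $\log n\ll\log B\ll d$. We identify a covering parameter $\Gamma$ such that $(1+o(1))\,d/(\Gamma\log_2B)$ rounds suffice for **every learner and every class of stochastic environments**. We prove a lower bound that matches within a factor $O(\log N)$ for every placement of $N$ tasks in which no client holds them all. The gap is at most **2 under full participation**, and the **leading constant is exact** when two least-replicated tasks share no holder. For sparse placements we also give a non-asymptotic example on which centralized policy gradient succeeds and every protocol is slow. The lower bounds allow unlimited communication and apply to FEDAGENT. The upper bound is information-theoretic, and is neither computationally efficient nor private.

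## 1 INTRODUCTION

Agents learn by interacting with tasks, and many useful tasks belong to users. The paper *Federated Agent Reinforcement Learning* [1] proposes FEDAGENT, in which sampled clients run policy gradient on their own tasks and a server averages their models. It proves a convergence bound under a Polyak–Łojasiewicz condition. Its experiments report performance comparable to centralized training and little damage from preference, coverage or hardness heterogeneity. This raises a question: ***how few rounds could any federated method use to match centralized training, and which features of the task partition decide that number?***

For supervised learning with unrestricted messages, one visit to each client is enough, because the client can upload its data. An interactive task is different. The rollout worth trying at one client may depend on something that another client has yet to discover.

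We show that the cost of this dependence is governed by how the clients' task sets overlap. The coverage and hardness partitions of [1] deliberately hold overlap fixed. Our contributions are as follows. The first three concern the asymptotic regime of Assumption 2.

- We prove **lower bounds for all protocols**, for every placement in which no client holds the whole pool and every participation level (Theorem 1).
- We give a protocol that **reproduces the output distribution of any centralized learner** over a known finite class, in a nearly matching number of rounds (Theorem 2).
- We derive **explicit rates**. Under full participation, a fractional covering number gives the answer within a factor 2. If no client holds more than half the pool, the answer depends on the placement, within a factor 3, only through the smallest number of copies of a task (Corollary 1).
- We give a **reward-only example** for sparse placements. Centralized policy gradient solves it with polynomially many rollouts, while the return of any protocol grows only slowly with the number of rounds (Theorem 3).

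## 2 FEDERATED PROTOCOLS FOR AGENT LEARNING

**Tasks and environments.** There are $N$ tasks and $K$ clients. Client $k$ holds $X_k\subset[N]$ and lacks $\bar X_k=[N]\setminus X_k$. The family $(X_k)$ is the *placement*. A *query* $x$ is a task together with a policy to roll out on it, and the *response* $y$ is the resulting trajectory. Queries and responses range over finite sets of arbitrary size. A randomized policy is handled by drawing its randomness first.

An *environment* $f$ assigns a response distribution $f_x$ to each query, whichever client asks it. It belongs to a known class $\mathcal F$ with $|\mathcal F|\le2^d$. The return $J\in[0,1]$ of a policy is averaged uniformly over the tasks.

**Centralized learner.** The learner draws a random seed, makes $n$ adaptive queries on any tasks, and outputs a policy. Policy gradient and GRPO are examples.

**Protocol.** In each round, a uniformly random set $S$ of $M$ clients is selected, as in [1]. The server sends them arbitrary messages. Each makes at most $B$ adaptive queries on its own tasks and sends back an arbitrary reply. All parties know the placement, the class and the learner, and may keep state. After $T$ rounds the server outputs a policy. FEDAGENT is such a protocol, with $B$ the number of trajectories collected in its local steps.

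**Round complexity.** Fix $\varepsilon\in(0,1)$. A protocol *matches* a learner if, for every $f\in\mathcal F$, their output distributions are within $\varepsilon$ in total variation. Let $T^\star$ be the least $T$ such that every class and learner with parameters $(d,n)$ admit a matching $T$-round protocol.

**Assumption 1 (Placement).** Every task has a holder, and no client holds all tasks.

**Assumption 2 (Regime).** The placement, $M$ and $\varepsilon$ are fixed, while $d\to\infty$ with $d\le n$, $\log n=o(\log B)$ and $\log B=o(d)$.

An example is $n=\mathrm{poly}(d)$ and $B=d^{\log d}$. A client may thus spend far more in one round than the centralized learner spends in total. The $o(1)$ terms below may depend on the fixed quantities.

**Predictors and rehearsals.** A *run* of the learner is $\omega=(\xi,y_1,\dots,y_n)$, where $\xi$ is its seed. The query $x_i$ and its task $c_i$ are functions of $(\xi,y_{<i})$. A *predictor* $Q$ gives a distribution $Q(\cdot\mid\xi,y_{<i})$ for each history, and we write $Q(\omega)=\prod_iQ(y_i\mid\xi,y_{<i})$. Each environment $h$ is a predictor, with $h(\omega)=\prod_ih_{x_i}(y_i)$. To *average* predictors, average their values $Q(\omega)$ and take conditionals, chosen arbitrarily on null histories.

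In a *rehearsal* with $Q$, client $k$ executes the learner once. It really asks the queries on tasks in $X_k$, and samples all other responses from $Q$.

Given an estimate $\hat f$ and cutoffs $s\in\{0,\dots,n\}^N$, the *patch* $Q^s$ predicts step $i$ by $\hat f_{x_i}$ if $i\le s_{c_i}$, and by $Q$ otherwise.

---

**Algorithm 1** REHEARSE-AND-PATCH

**Require:** class $\mathcal F$, centralized learner, budget $B$, round counts $T_1,W$

1. Let $Q_0$ be the average of the environments in $\mathcal F$.
2. **For** $t=0,\dots,T_1+W-1$:
   - **Clients:** each selected client returns $\lfloor B/n\rfloor$ independent rehearsals with $Q_t$.
   - **Server:** let $\hat f\in\mathcal F$ maximize the likelihood of this round's real responses.
   - **Server:** let $Q_{t+1}$ be the average of all $(n+1)^N$ patches $Q_t^s$.
3. Let $\bar Q$ be the average of $Q_0,\dots,Q_{T_1+W}$.
4. During $W$ further rounds, each client returns $\lfloor B/n\rfloor$ rehearsals with $\bar Q$ the first time it is selected.
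5. Fit $\hat f$ to these last rehearsals by maximum likelihood. Simulate the learner in $\hat f$ and **return** its output.

---

## 3 BARRIERS AND LADDER ENVIRONMENTS

### 3.1 BARRIERS

A *barrier* is a vector $v\in\mathbb R_{\ge0}^N$. Write $v(A)=\sum_{c\in A}v(c)$, call $|v|=v([N])$ its *mass*, and let $e_c$ be the unit mass on task $c$. The barrier *stops* client $k$ if $v(\bar X_k)\ge1$. Informally, $v$ spreads a secret over the tasks in units of $\log_2B$ bits, and a stopped client lacks too much of it to guess the rest. Define

$$
p(m)=\min_{|v|\le m}\Pr_S\big[\text{some client in }S\text{ is not stopped by }v\big],
$$

$$
a=p(1),\qquad\kappa=\min\{m:p(m)=0\},\qquad\Gamma=a+\int_2^\infty p(m)\,dm .
$$

The **covering number** $\kappa\in(1,N]$ is the fractional hitting number of the sets $\bar X_k$. It does not depend on $M$.

A barrier of mass 1 stops only clients that lack its whole support, so the best one sits on a single task. Hence the **availability** $a$ is the probability that a holder of a least-replicated task is selected. If such a task has $r$ holders, then

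$$
a=1-\binom{K-r}{M}\Big/\binom KM=\Theta\big(\min\{1,Mr/K\}\big).
$$

Since $p\le a$ on $[1,2]$, we also have

$$
\Gamma\ge\max\Big\{a,\int_1^\infty p(m)\,dm\Big\}.\tag{1}
$$

### 3.2 LADDERS

Take an integer $\lambda\ge1$ and barriers $v_1,\dots,v_D$, each of mass at least 1. The *ladder* has independent uniformly random bit strings $z_1,\dots,z_D$, called keys. For each task $c$, exactly $\lceil\lambda v_j(c)\rceil$ bits of $z_j$ are *stored at* $c$. The key $z_0$ is empty.

An episode on task $c$ is one action $(j,u)$ with $1\le j\le D+1$.

- If $u\ne z_{j-1}$, the agent sees $\bot$ and gets reward 0.
- If $u=z_{j-1}$ and $j\le D$, it sees the bits of $z_j$ stored at $c$ and gets reward 0.
- If $u=z_D$ and $j=D+1$, it gets reward 1.

If the keys have at most $d$ bits in total, the class has at most $2^d$ members. A centralized learner reads the keys in order and reaches $J=1$ with at most $d$ queries.

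## 4 THEORETICAL ANALYSIS OF ROUND COMPLEXITY

**Theorem 1 (Lower bound).** *Under Assumptions 1–2,*

$$
T^\star\ge(1-o(1))\frac{d}{\Lambda\log_2B}
$$

*for each of the following values of $\Lambda$:*

- *(a) $\Lambda=4(1+\lceil\log_2\kappa\rceil)\,\Gamma$;*
- *(b) $\Lambda=a(1+\kappa)$;*
- *(c) $\Lambda=\kappa$;*
- *(d) $\Lambda=a$, provided two least-replicated tasks have no common holder.*

*Moreover, fix $\gamma>0$. There is a ladder on which every protocol with at most $(1-\gamma)d/(\Lambda\log_2B)$ rounds has expected return $o(1)$, on average over the keys.*

**Theorem 2 (Upper bound).** *Under Assumptions 1–2, Algorithm 1 with suitable $T_1,W$ uses*

$$
(1+o(1))\frac{d}{\Gamma\log_2B}
$$

*rounds. Its output is within $o(1)$ of the learner's in total variation, uniformly over the class, the learner and the environment.*

**Corollary 1.** *Under Assumptions 1–2, the quantity $T^\star\log_2B/d$ lies in the following ranges, up to $o(1)$.*

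| Setting | Lower bound | Upper bound |
|---|---|---|
| Any placement, any $M$ | $1/\big(4(1+\lceil\log_2\kappa\rceil)\Gamma\big)$ | $1/\Gamma$ |
| Any placement, $M=K$ | $1/\kappa$ | $1/\max\{1,\kappa-1\}$ |
| No client holds more than $N/2$ tasks | $1/(3a)$ | $1/a$ |
| Two least-replicated tasks share no holder | $1/a$ | $1/a$ |
| Each client holds $qN$ tasks and each task has $qK$ holders | $(1-q)/(2a)$ | $4(1-q)/a$ |

**Remark.** The proofs are in Appendices A–C. They have the following worst-case consequences for the settings varied in [1].

1. **Local work helps logarithmically.** Halving both bounds requires squaring the local budget.
2. **Participation saturates.** If no client holds more than half the pool, the benefit of $M$ is linear up to $M\approx K/r$. Beyond that it is at most a constant factor.
3. **Task-set size has a plateau.** In the last row, progress per round is of order $\min\{1,Mq\}/(1-q)$. This is constant for $1/M\le q\le1/2$.
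4. **Heterogeneity acts through replication.** Among placements in the third row, preference, coverage and hardness skew change $T^\star$ by at most a factor $3+o(1)$, unless they change $r$. Suppose COVERAGEPARTITION gives every task exactly $r$ holders and $rL_{\max}<N$. Then the fourth row applies, whatever the dispersion parameter.
5. **Equal objectives do not remove the cost.** All ladder tasks have the same reward function. For policies that ignore the task label, the client objectives coincide, so the heterogeneity constant $\zeta$ of [1] is zero.

## 5 A SEPARATION FROM CENTRALIZED POLICY GRADIENT

The centralized learner of Section 3.2 reads observations. The next result uses rewards only, has the usual policy-gradient baseline, and does not need Assumption 2.

**Theorem 3.** *Suppose $N\ge3$, each task has between 1 and $\bar r$ holders, each client holds at most $L$ tasks, and $\bar rL\le N/2$. For every integer $\lambda\ge1$ there is a class of environments, with actions of at most $2\lambda$ bits and no feedback except the reward, such that:*

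1. *For every environment and every $\delta\in(0,1/2]$, centralized REINFORCE with $N\lambda$ logits initialized at zero reaches $J\ge1-\delta$ with probability at least $1-\delta$. It uses $O\big(N^4\lambda^4\delta^{-2}\log(N\lambda/\delta)\big)$ rollouts.*
2. *On average over the class, every $T$-round protocol satisfies*

$$
\mathbb E[J]\le\frac{1+T\min\{1,M\bar r/K\}}{N}+(TMB+1)\,2^{-\lambda}.
$$

**Remark.** When $\lambda$ is a large multiple of $\log(NK/\delta)$, the budget $B=2^{\lambda/2}$ exceeds the cost of the whole centralized run. Return $1/2$ still takes $\Omega\big(N\max\{1,K/(M\bar r)\}\big)$ rounds. No choice of local optimizer or aggregation rule avoids this. The proof is in Appendix D.

## 6 RELATED WORK

The closest round lower bounds in federated RL concern particular problems. Salgia and Chi [2] prove a $\tilde\Omega(1/(1-\gamma))$ bound, for discount factor $\gamma$, on Q-learning with intermittent averaging when every agent can sample the whole MDP. Tao et al. [3] and Karpov and Zhang [4] give time–round trade-offs for best-arm identification, where every agent can pull every arm. The hard instance of [4] interleaves levels between two agents. We know of no earlier result that treats arbitrary centralized learners together with arbitrary overlapping placements and partial participation.

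Bounds of the form "depth divided by the logarithm of the budget" are familiar from batched RL [5]. Our contribution is the dependence on placement and participation when clients may adapt locally. Ladders descend from pointer chasing [6] and from alternating chains in distributed optimization [7]. Lemma 1 is the standard argument that an unseen key cannot be guessed. A fractional covering number also appears in parallel query processing [8], where it is a parameter of the query and governs communication load.

Our interaction model is of the kind studied by Foster et al. [9]. Rehearsal is a form of speculative execution. Its cost follows the principle that a change of measure needs a sample exponential in the log-likelihood ratio [10]. Mixture prediction and the Hellinger analysis of maximum likelihood are classical.

## 7 CONCLUSION

For a fixed placement and large local budgets, the worst-case number of rounds needed to match centralized agent training is $d/(\Gamma\log_2B)$, up to a factor $O(\log2\kappa)$. The gap is constant or absent in the other cases of Corollary 1. We have not determined the exact constant for all placements. We also do not know whether an efficient or private protocol can attain the rate, since Algorithm 1 enumerates the class and uploads rollouts. Our lower bounds do not conflict with the convergence theorem of [1], whose Polyak–Łojasiewicz condition we do not assume.

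## A PROOF OF THE LOWER BOUND

### A.1 PROOF SKETCH

Treat all keys up to a frontier as public. A client can advance only to the first level that stops it, so the frontier is controlled by the selections alone. For part (a), we place a best barrier of mass $2^i$ once every $2^i$ stages. Each scale then costs one unit of mass per stage.

### A.2 DETAILED PROOF

For $0\le F<D$, let $j_k(F)$ be the first level $j>F$ such that $v_j$ stops client $k$. The *reach* of $k$ from $F$ is $j_k(F)$ if $k$ holds a task that stores a bit of that key, and $j_k(F)-1$ otherwise. If there is no such level, the reach is $D$.

A *frontier* is a nondecreasing sequence $F_0=0,F_1,\dots$ determined by the selected sets, with the following property. Whenever $F_{t-1}<D$, the value $F_t$ is at least the reach from $F_{t-1}$ of every client selected in round $t$.

**Lemma 1.** *Fix a protocol and a frontier, and condition on selections for which $F_T<D$. There is a modified execution whose output is independent of $z_{F_T+1},\dots,z_D$, and which differs from the real execution with probability at most $TMB\,2^{-\lambda}$.*

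*Proof.* Fix the protocol's randomness. In round $t$, put $j_k=j_k(F_{t-1})$ for each selected $k$. This level exists because $F_t<D$. The modified execution answers each action $(j,u)$ of client $k$ truthfully if $j\le j_k$, and with $\bot$ and reward 0 otherwise.

The truthful answers depend only on $z_1,\dots,z_{j_k-1}$ and on the bits of $z_{j_k}$ stored in $X_k$. By induction, everything computed through round $t$ is a function of $z_1,\dots,z_{F_t}$. It also follows that the actions of client $k$ in round $t$ are functions of $z_1,\dots,z_{j_k-1}$ and its own bits of $z_{j_k}$.

Every key $z_i$ with $i\ge j_k$ has at least $\lambda$ bits independent of these. So each overridden action contains the correct key with probability at most $2^{-\lambda}$. If none of the at most $TMB$ overridden actions does, the two executions coincide. ∎

The modified output has expected return at most $2^{-\lambda}$, because it is independent of $z_D$. Therefore

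$$
\mathbb E[J]\le\Pr[F_T\ge D]+(TMB+1)2^{-\lambda}.\tag{2}
$$

For each part of Theorem 1 we now give a periodic sequence of barriers and a frontier. In each case, the total mass of levels $1,\dots,F_T$ will be at most a sum of $T$ bounded i.i.d. variables of mean at most $\Lambda$. Let $c^\ast$ be a least-replicated task, and let $v^\ast$ have mass $\kappa$ and stop every client.

**Part (c).** Use $v^\ast$ at every level, and let $F_t=t$.

**Part (d).** Alternate $e_c$ and $e_{c'}$, where $c,c'$ are the two given tasks. A client lacking the task of level $F+1$ has reach $F$. A holder of that task is stopped at level $F+2$ and stores none of its key, so it has reach $F+1$. Advance the frontier by one when a holder is selected. Given the past, this has probability $a$.

**Part (b).** Repeat the two-level stage $(e_{c^\ast},v^\ast)$, and keep the frontier at the end of a stage. Advance it by one stage when a holder of $c^\ast$ is selected. The mean mass gained is $a(1+\kappa)$.

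**Part (a).** Let $h=\lceil\log_2\kappa\rceil\ge1$. For $1\le i\le h$, let $v^{(i)}$ attain $p(2^i)$. Adding mass if necessary, take its mass to be exactly $2^i$. Stage number $s=1,2,\dots$ consists of $e_{c^\ast}$, followed by all $v^{(i)}$ for which $2^i$ divides $s$. The first $s$ stages have total mass at most $(h+1)s$.

Keep the frontier at the end of a stage and advance it by $Z$ stages. Set $Z=0$ if no holder of $c^\ast$ is selected. Otherwise set $Z=2^i$, for the least $i\ge1$ such that $v^{(i)}$ stops every selected client. Such an $i$ exists because $p(2^h)=0$. This is a frontier, since any $2^i$ consecutive stages contain $v^{(i)}$.

We have $\Pr[Z>0]=a$ and $\Pr[Z>2^i]\le p(2^i)$. By monotonicity of $p$ and (1),

$$
\mathbb E Z\le2a+\sum_{i\ge1}2^ip(2^i)\le2a+2\int_1^\infty p(m)\,dm\le4\Gamma .
$$

The variables $(h+1)Z$ therefore have mean at most $\Lambda$.

**Conclusion.** Set $\lambda=\lceil\log_2(Bn^2)\rceil=(1+o(1))\log_2B$. Take the largest $D$ for which the keys have at most $d$ bits in total. Level $j$ has between $\lambda|v_j|$ and $\lambda|v_j|+N$ bits. So the ladder has total mass $(1-o(1))d/\lambda$, which tends to infinity.

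Let $T=\lfloor(1-\gamma)d/(\Lambda\log_2B)\rfloor$, adding idle rounds to a shorter protocol. The weak law of large numbers gives $\Pr[F_T\ge D]\to0$. Since $T=o(n)$, the last term of (2) also vanishes. Thus $\mathbb E[J]=o(1)$, whereas a matching protocol has $\mathbb E[J]\ge1-\varepsilon$. ∎

## B PROOF OF THE UPPER BOUND

### B.1 PROOF SKETCH

Imagine a true run of the centralized learner that the protocol never sees. The potential is the log-likelihood ratio of this run under the truth and under the current predictor. Split by task, the ratio accumulated before a step is essentially a barrier. Clients that it does not stop reach that step often enough in rehearsal. If one of them holds the step's task, a patch removes that step's contribution to the potential. The function $p$ bounds how often this happens.

### B.2 DETAILED PROOF

Fix the true environment $f$. Let $\omega$ be a run of the learner in $f$, independent of the protocol. Set

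$$
\ell=\ln(B/n^8),\qquad\beta=\ln(Nn^4),\qquad\sigma=N\beta+N\ln(n+1)+1 .
$$

Then $\ell=(1-o(1))\ln B$ and $\sigma=o(\ell)$.

The predictor $Q_0$ is positive on every run possible under $f$. So are all later predictors, because the patch with $s=0$ leaves a predictor unchanged. For such a predictor $Q$, define

$$
\iota_i=\ln\frac{f_{x_i}(y_i)}{Q(y_i\mid\xi,y_{<i})},\qquad I_i(c)=\sum_{j\le i:\,c_j=c}\iota_j,\qquad U_i(c)=\max_{0\le j\le i}I_j(c),
$$

and let $\Phi(Q)=\sum_i\iota_i=\ln\big(f(\omega)/Q(\omega)\big)$.

The vectors $U_i$ are nonnegative and nondecreasing in $i$, and step $i$ changes only coordinate $c_i$. Also $|U_n|\ge\Phi(Q)$ and $\Phi(Q_0)\le d\ln2$.

Given a set $S$ of clients, call step $i$ **covered** if some $k\in S$ has $c_i\in X_k$ and $U_{i-1}(\bar X_k)<\ell$. This event is determined before $y_i$ is drawn.

**Lemma 2 (Near monotonicity).** *For fixed $Q$, with probability at least $1-n^{-2}$ we have $I_i(c)\ge U_i(c)-\beta$ for all $i,c$.*

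*Proof.* The task $c_i$ is determined by the past, and $\mathbb E[e^{-\iota_i}\mid\xi,y_{<i}]\le1$. Hence $\mathbb E\,e^{I_j(c)-I_i(c)}\le1$ for $j<i$. Apply Markov's inequality and a union bound over at most $Nn^2$ triples $(j,i,c)$. ∎

Write $H^2(P,P')=1-\int\sqrt{dP\,dP'}$ for the squared Hellinger distance.

**Lemma 3 (Accuracy on covered steps).** *Fix $Q$ and $S$. Let $\hat f$ be the maximum-likelihood fit to $\lfloor B/n\rfloor$ rehearsals from each client in $S$. With probability at least $1-n^{-2}$ over the rehearsals,*

$$
\mathbb E_\omega\sum_{i\text{ covered}}H^2(f_{x_i},\hat f_{x_i})\le16Kn^{-5}.\tag{3}
$$

*Proof.* Let $R^k_h$ be the law of a rehearsal by client $k$ in environment $h$. Put $\alpha=(d+2\ln n)/\lfloor B/n\rfloor\le4n^2/B$. The seeds and the factors from $Q$ cancel in likelihood ratios.

Suppose $H^2(R^k_f,R^k_h)>\alpha$ for some $k\in S$. Apply Markov's inequality to the square root of the likelihood ratio. It shows that $h$ has likelihood at least that of $f$ with probability at most

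$$
(1-\alpha)^{\lfloor B/n\rfloor}\le e^{-d}n^{-2}.
$$

By a union bound over $h$, with probability at least $1-n^{-2}$ we have $H^2(R^k_f,R^k_{\hat f})\le\alpha$ for every $k\in S$.

Fix such an $\hat f$, a client $k\in S$ and a step $i$. Consider three laws of the seed and the first $i$ responses of a rehearsal. The law $A$ uses $f$ throughout, $A'$ uses $\hat f$ throughout, and $A''$ uses $f$ before step $i$ and $\hat f$ at step $i$. Data processing gives $H(A,A')\le\sqrt\alpha$ and $H(A',A'')\le\sqrt\alpha$. By the triangle inequality,

$$
\mathbb E_{R^k_f}\big[\mathbf 1\{c_i\in X_k\}\,H^2(f_{x_i},\hat f_{x_i})\big]=H^2(A,A'')\le4\alpha .
$$

The history of $\omega$ before step $i$ has density $\exp I_{i-1}(\bar X_k)$ with respect to the corresponding history under $R^k_f$. On the event $U_{i-1}(\bar X_k)<\ell$, this density is at most $e^\ell$. So the pair $(i,k)$ contributes at most $4\alpha e^\ell\le16n^{-6}$ to (3). There are at most $nK$ pairs. ∎

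Assign to step $i$ the interval $\big[\,|U_{i-1}|/\ell,\ |U_i|/\ell\,\big)$. Let $g\in[0,\kappa]$ be the length of the part of $[0,\kappa]$ assigned to covered steps.

**Lemma 4 (One round).** *Fix $Q$ and $S$, and let $Q'$ be the updated predictor. With probability $1-O(n^{-2})$ over $\omega$ and the rehearsals,*

$$
\Phi(Q')\le\Phi(Q)-\ell g+\sigma.\tag{4}
$$

*Proof.* If $\ln\big(f_x(y)/\hat f_x(y)\big)>1/n$, then $1-\sqrt{\hat f_x(y)/f_x(y)}\ge1/(4n)$. Under $y\sim f_x$, this event therefore has probability at most $32n^2H^2(f_x,\hat f_x)$. By Lemma 3, except with probability $n^{-2}+512Kn^{-3}$,

$$
\sum_{i\text{ covered}}\ln\frac{f_{x_i}(y_i)}{\hat f_{x_i}(y_i)}\le1 .
$$

For each task $c$, let $s_c$ be the largest $i\le n$ such that some holder $k\in S$ of $c$ has $U_{i-1}(\bar X_k)<\ell$. Put $s_c=0$ if $S$ contains no holder of $c$. Since $U_i$ is nondecreasing, step $i$ is covered exactly when $i\le s_{c_i}$.

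The predictor $Q'$ averages all patches, so $Q'(\omega)\ge(n+1)^{-N}Q^s(\omega)$ even though $s$ depends on $\omega$. Hence

$$
\Phi(Q')\le\Phi(Q)-\sum_cI_{s_c}(c)+1+N\ln(n+1).
$$

On the event of Lemma 2,

$$
\sum_cI_{s_c}(c)\ge\sum_cU_{s_c}(c)-N\beta=\sum_{i\text{ covered}}\big(|U_i|-|U_{i-1}|\big)-N\beta\ge\ell g-N\beta .
$$

Together these give (4). ∎

**Lemma 5 (Expected progress).** *Fix $Q$ and $\omega$. If $\Phi(Q)\ge\kappa\ell$, then $\mathbb E_S\,g\ge\Gamma$. If $\Phi(Q)\ge\ell/2$, then $\mathbb E_S\,g\ge a/2$.*

*Proof.* Take $0\le m<|U_n|/\ell$, and let $i$ be the step whose interval contains $m$. The barrier $v=U_{i-1}/\ell$ has mass at most $m$. Step $i$ is covered exactly when some selected holder of $c_i$ is not stopped by $v$.

If $m<1$, then $v$ stops nobody. So step $i$ is covered with probability at least $a$.

For any $m$, the barrier $v+e_{c_i}$ has mass at most $m+1$. A client that it does not stop must hold $c_i$ and is not stopped by $v$. So step $i$ is covered with probability at least $p(m+1)$.

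Now integrate over $m$, using $|U_n|\ge\Phi(Q)$. The first case gives $a+\int_1^\kappa p(m+1)\,dm=\Gamma$, and the second gives $a/2$. ∎

**Decrease of the potential.** Put $\Delta=d\ln2/\ell\to\infty$ and $\eta=\sigma/\ell\to0$. Choose

$$
T_1=\Big\lceil\frac{\Delta+\Delta^{2/3}}{\Gamma-\eta}\Big\rceil,\qquad W=\lceil\sqrt\Delta\,\rceil .
$$

The protocol uses $T_1+2W=(1+o(1))\,d/(\Gamma\log_2B)$ rounds. This is $o(n)$, so (4) holds in every round of the main loop with probability $1-o(1)$.

Let $\varphi_t=\Phi(Q_t)/\ell$, and let $g_t$ be the value of $g$ in round $t$. Use the filtration generated by $\omega$ and the protocol's past. Each new selection is independent of it, so Lemma 5 bounds the conditional mean of $g_t$. The $g_t$ lie in $[0,\kappa]$. Over $j$ rounds starting at any stopping time, their sum minus the sum of their conditional means therefore has variance at most $\kappa^2j$.

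Suppose $\varphi_t\ge\kappa$ for all $t\le T_1$. By (4) and Chebyshev's inequality, except on an event of probability $o(1)$,

$$
\varphi_{T_1}\le\Delta-T_1(\Gamma-\eta)+\Delta^{2/3}\le0,
$$

which is a contradiction. So with probability $1-o(1)$ there is a first time $t_1\le T_1$ with $\varphi_{t_1}<\kappa$.

Suppose next that $\varphi_t\ge1/2$ for all $t_1\le t\le t_1+W$. The same argument gives

$$
\varphi_{t_1+W}\le\kappa-W(a/2-\eta)+W^{2/3}<0,
$$

again a contradiction. Thus, with probability $1-o(1)$, some $t\le T_1+W$ has $\varphi_t<1/2$. In that case $\Phi(\bar Q)\le\ell/2+\ln(n+1)$.

**The output.** Apply Lemma 2 to $\bar Q$, which is independent of $\omega$. With probability $1-o(1)$,

$$
|U_n|\le\Phi(\bar Q)+N\beta<\ell .
$$

Every task has a holder, so on this event every step of $\omega$ is covered for $\bar Q$ and $S=[K]$.

All clients are selected during the last $W$ rounds, except with probability at most $K(1-M/K)^W=o(1)$. When they are, Lemma 3 applies to the final $\hat f$ with $S=[K]$.

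Given the protocol's data, couple the simulated run with $\omega$ by using the same seed and a maximal coupling at each step. We have $\mathrm{TV}\le\sqrt2\,H$. By (3) and Cauchy–Schwarz, the runs first differ at a covered step with probability at most

$$
\mathbb E_\omega\sum_{i\text{ covered}}\mathrm{TV}(f_{x_i},\hat f_{x_i})\le\sqrt{2n\cdot16Kn^{-5}}=o(1).
$$

They can differ in another way only if $\omega$ has an uncovered step, which has probability $o(1)$. Hence the outputs agree with probability $1-o(1)$. None of these estimates depends on $f$, the class or the learner. ∎

## C PROOF OF COROLLARY 1

All upper bounds come from Theorem 2.

**Row 1.** The lower bound is Theorem 1(a).

**Row 2.** If $M=K$, then $p(m)=1$ for $m<\kappa$. So $\Gamma=\max\{1,\kappa-1\}$. Use Theorem 1(c).

**Row 3.** The barrier $v\equiv2/N$ stops everyone. So $\kappa\le2$ and $\Gamma=a$. Use Theorem 1(b).

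**Row 4.** The barrier $e_c+e_{c'}$ stops everyone, so $\Gamma=a$. Use Theorem 1(d). This row applies when all tasks have $r$ holders and $rL_{\max}<N$, because the holders of any one task then hold fewer than $N$ tasks between them.

**Row 5.** The uniform barrier of mass $1/(1-q)$ stops everyone. Hence $a(1+\kappa)\le2a/(1-q)$, and Theorem 1(b) gives the lower bound.

For a uniformly random client $k$ and any barrier $v$, we have $\mathbb E\,v(\bar X_k)=(1-q)|v|$. Markov's inequality gives $p(m)\ge1-(1-q)m$. By (1),

$$
\Gamma\ge\max\Big\{a,\frac{q^2}{2(1-q)}\Big\}\ge\frac{a}{4(1-q)} .
$$

The last step uses the first term when $q\le3/4$ and the second otherwise. ∎

## D PROOF OF THEOREM 3

**Construction.** Join two tasks if they have no common holder. Each task has at least $N-1-\bar r(L-1)\ge N/2$ neighbours. Dirac's theorem states that a graph on $N\ge3$ vertices with minimum degree at least $N/2$ is Hamiltonian. So we can number the tasks $1,\dots,N$ such that consecutive tasks have no common holder.

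Take keys $z_1,\dots,z_N\in\{0,1\}^\lambda$, with $z_0$ empty. On task $j$, the action $(u,w)$ earns

$$
\mathbf 1\{u=z_{j-1}\}\cdot\frac1\lambda\sum_{i=1}^\lambda\mathbf 1\{w_i=z_{j,i}\}.
$$

The agent must perform the previous skill exactly, and it then gets partial credit for the new one.

**Federated bound.** This reward can be computed from one query on task $j$ to the ladder with $D=N$ and $v_j=e_j$. So Lemma 1 applies. As in part (d), advance the frontier by one when a holder of task $F+1$ is selected, stopping at $N$. Then $\mathbb E F_T\le T\min\{1,M\bar r/K\}$.

In the modified execution, each task $j\ge F_T+2$ has expected reward at most $2^{-\lambda}$. Given the selections, the expected return is therefore at most

$$
\frac{F_T+1}{N}+(TMB+1)2^{-\lambda}.
$$

This also holds trivially when $F_T=N$. Taking expectations proves part 2.

**Centralized bound.** The policy has one logit $\theta_{j,i}$ for each key bit. On task $j$ it samples the bits of $u$ independently from block $j-1$, and those of $w$ from block $j$. For the analysis, orient the logits so that $\pi_{j,i}=1/(1+e^{-\theta_{j,i}})$ is the probability of the correct bit. With the product equal to 1 for $j=1$,

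$$
J(\theta)=\frac1N\sum_{j=1}^N\Big(\prod_i\pi_{j-1,i}\Big)\frac1\lambda\sum_i\pi_{j,i}.
$$

All partial derivatives are nonnegative, and

$$
\frac{\partial J}{\partial\theta_{j,i}}\ge\frac{\pi_{j,i}(1-\pi_{j,i})}{N\lambda}\prod_{i'}\pi_{j-1,i'}.\tag{5}
$$

Run REINFORCE with step size 1 and uniformly sampled tasks. Use $\tau$ steps with batches of size $b$, where

$$
\tau=N\lceil8e^2N\lambda(\lambda+1)/\delta\rceil,\qquad b=\lceil2\tau\ln(2N\lambda/\delta)\rceil .
$$

Write $\theta=\phi+\nu$, where $\phi$ is the accumulated sum of the exact gradients at the iterates. Each coordinate of $\phi$ is nonnegative and nondecreasing.

Each coordinate of a single-rollout gradient estimate lies in $[-1,1]$. So each coordinate of $\nu$ is a martingale with $\tau b$ increments, each confined to an interval of length $2/b$. By the maximal Azuma–Hoeffding inequality, $\|\nu\|_\infty\le1$ throughout, except with probability at most $2N\lambda e^{-b/(2\tau)}\le\delta$. Work on this event.

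Call block $j$ *learned* once $e^{\phi_{j,i}}\ge e(\lambda+1)/\delta$ for all $i$. From then on, $\pi_{j,i}\ge1-\delta/(\lambda+1)$.

If $j=1$ or block $j-1$ is learned, the product in (5) is at least $1/2$. Also $\pi_{j,i}(1-\pi_{j,i})\ge e^{-|\theta_{j,i}|}/4\ge e^{-\phi_{j,i}}/(4e)$. Hence each step increases $e^{\phi_{j,i}}$ by at least $1/(8eN\lambda)$, and block $j$ is learned within $\tau/N$ further steps.

After $\tau$ steps all blocks are learned, so

$$
J\ge\Big(1-\frac{\delta}{\lambda+1}\Big)^{\lambda+1}\ge1-\delta .
$$

The number of rollouts is $\tau b=O\big(N^4\lambda^4\delta^{-2}\log(N\lambda/\delta)\big)$. ∎
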